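\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{How much and for how long: Optimal memory of symmetric networks on the Dyson hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider networks of $N$ binary neurons with bounded thresholds and symmetric pairwise synapses of arbitrary sign, no stronger than those of Dyson's hierarchical model, which decay as the power $2\rho$ of the distance, $1/2<\rho<1$. We ask how much information about its initial state the best such network retains after a time $t$ of Glauber dynamics. At every temperature at which the Dyson model is ordered, for $\rho\neq3/4$ and for all large $t$ up to $\exp(N^{1-\rho})$, we prove that the answer is, up to constant factors, $N/(\log t)^{\gamma}$ with $\gamma=\min\{1,2\rho-1/2\}/(2-2\rho)$. At $\rho=3/4$ our bounds differ by a factor $(\log\log t)^2$. The kink in $\gamma$ marks a change of optimal architecture. For $\rho>3/4$, no choice of synapses improves by more than a constant factor on the Dyson ferromagnet, whose communities hold one bit each. For $\rho<3/4$, the Dyson model and the hierarchical Hopfield model with any fixed number of patterns both miss the optimum by a power of $\log t$. The optimum is then attained by coupling ferromagnetic communities through an anti-Hebbian kernel adapted to $t$ and to the temperature.
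\end{abstract}

\maketitle

Cortical networks are modular on many scales \cite{bullmore,moretti}, whereas the classical theory of attractor networks \cite{hopfield,ags} has no notion of distance. To bring the two together, Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani \cite{source,source2} placed the Hebb rule on Dyson's hierarchical lattice \cite{dyson}. They argued that its communities act autonomously, so that different items can be held in different places, and that this multitasking has a price in capacity, set by the rate at which synapses decay. Their analysis concerns one synaptic rule. It leaves open which limitations come from the rule and which from the geometry, and whether autonomous communities are a good way to store information at all. To decide this one has to optimize over all couplings, as Gardner did for fully connected networks \cite{gardner}. One also has to include time, because with summable couplings and positive noise a community of any fixed size eventually forgets.

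A suitable figure of merit is the largest mutual information between the initial state and the state at time $t$. It was introduced by Goldfeld, Bresler and Polyanskiy \cite{gbp}, who studied it for planar ferromagnets, mostly at zero temperature. Limits valid for a whole class of Hamiltonians are known for static quantities, such as the rate and distance of geometrically local codes \cite{bpt,yoshida}. Particular systems with many thermally stable states have been built on expander graphs \cite{hong} and, recently, in the plane \cite{bdlt}. For the Dyson ferromagnet, barriers and metastable lifetimes were studied in \cite{monthus,hollander}. We know of no earlier matching upper and lower bounds on the information that networks with power-law couplings can retain at positive temperature.

This letter provides such bounds. First we bound from below the memory of the Dyson hierarchical model (DHM). Then we prove an inequality that limits the memory of any symmetric network, and we apply it to arbitrary decaying synapses and to the hierarchical Hopfield model (HHM). Finally we construct a frustrated network that saturates the limit when the decay is slow. The outcome is that autonomous communities are optimal, up to constants, for $\rho>3/4$, and are beaten by a distributed code for $\rho<3/4$.

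Let $N=2^k$, fix $\rho\in\,]1/2,1[$ and write $\alpha=2\rho$. A \emph{community} of level $l\le k$ is one of the intervals $\{a2^l+1,\dots,(a+1)2^l\}\subset\{1,\dots,N\}$, and $d_{ij}$ is the level of the smallest community containing $i$ and $j$. The Dyson couplings are
\begin{equation}\label{J}
J_{ij}=\sum_{l=d_{ij}}^{k}2^{-\alpha l},\qquad
2^{-\alpha d_{ij}}\le J_{ij}\le 2^{1-\alpha d_{ij}}\le 2|i-j|^{-\alpha}\qquad(i\neq j).
\end{equation}
If $B$ is a community and $j\notin B$, then $J_{ij}$ has the same value $J_{Bj}$ for all $i\in B$, and
\begin{equation}\label{outside}
\sum_{j\notin B}J_{Bj}\le C|B|^{1-\alpha}.
\end{equation}

A \emph{network} is a pair $(K,h)$ of symmetric couplings and thresholds, with Hamiltonian and Gibbs measure
\[
H(\sigma)=-\sum_{i<j}K_{ij}\sigma_i\sigma_j-\sum_ih_i\sigma_i,\qquad \pi\propto e^{-\beta H},\qquad \sigma\in\{\pm1\}^N.
\]
It is \emph{admissible} if $|K_{ij}|\le J_{ij}$ and $|h_i|\le1$ for all $i,j$. The DHM is the network $K=J$, $h=0$. The HHM with patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^N$ has $K_{ij}=J_{ij}\sum_\mu\xi_i^\mu\xi_j^\mu$ and $h=0$.

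In the Glauber dynamics $(X_t)$, each neuron is resampled at rate one from its conditional law under $\pi$. We define
\[
\cC(t)=\max_{\text{law of }X_0}I(X_0;X_t),\qquad \cC^*(t)=\sup_{(K,h)\ \text{admissible}}\cC(t).
\]
Here $I$ is mutual information, $S$ will denote Shannon entropy, and logarithms are natural. By Fano's inequality, a family of initial states that can still be told apart at time $t$, with error probability at most $1/2$, has at most $4e^{2\cC(t)}$ members.

Let $\omega_l$ be the Gibbs measure of the isolated DHM on $2^l$ neurons, let $m\in[-1,1]$ be its magnetization, and put $q_l=\omega_l(m^2)$. We call $\beta$ \emph{ordered} if $q=\inf_lq_l>0$. Dyson \cite{dyson} showed that all large $\beta$ are ordered, and we recall the argument below. Throughout, $c$, $C$ and $t_0$ denote positive constants, independent of $N$ and $t$, which may change from line to line. We work in the window
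\begin{equation}\label{window}
t_0\le t\le\exp(N^{1-\rho}),\qquad\text{so that}\qquad N\ge(\log t)^{2/(2-\alpha)}.
\end{equation}

\begin{theorem}[Optimal memory]\label{main}
Set
\[
\gamma=\frac{4\rho-1}{4-4\rho}\quad\text{for }\rho\le\frac34,\qquad\qquad
\gamma=\frac1{2-2\rho}\quad\text{for }\rho\ge\frac34 .
\]
Let $\beta$ be ordered and $\rho\ne3/4$. Then, in the window (\ref{window}), with constants depending only on $\rho$ and $\beta$,
\begin{equation}\label{law}
\frac{cN}{(\log t)^{\gamma}}\le\cC^*(t)\le\frac{CN}{(\log t)^{\gamma}} .
\end{equation}
For $\rho=3/4$ the same holds with the upper bound multiplied by $(\log\log t)^2$. The upper bounds also hold for $\cC(t)$ at every $\beta>0$ and for every network with $|K_{ij}|\le A|i-j|^{-2\rho}$ and $|h_i|\le A$, with constants that also depend on $A$.
\end{theorem}

\begin{theorem}[Dyson and Hopfield models]\label{dh}
In the window (\ref{window}):

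(i) if $\beta$ is ordered, the DHM satisfies $\cC(t)\ge cN(\log t)^{-1/(2-2\rho)}$;

(ii) for every $\beta>0$, every $p$ and every choice of patterns, the HHM satisfies $\cC(t)\le CN(\log t)^{-1/(2-2\rho)}$. This includes the DHM, which is the case $p=1$, $\xi^1\equiv1$.

The constants depend only on $\rho$, $\beta$ and $p$.
\end{theorem}

Thus, at an ordered $\beta$ and for $\rho>3/4$, the DHM is within a constant factor of the optimum at all times in the window simultaneously. For $\rho<3/4$, both it and the HHM with fixed $p$ fall short by a factor of at least $c(\log t)^{(3-4\rho)/(4-4\rho)}$.

\medskip

We begin with the DHM. Put $\lambda_l=\beta2^{(2-\alpha)l}/2$ and $\tilde\omega_l=\omega_{l-1}\otimes\omega_{l-1}$, so that $\omega_l\propto e^{\lambda_lm^2}\tilde\omega_l$. Since $\tilde\omega_l(m^2)=q_{l-1}/2\ge q/2$, Jensen's inequality gives
\begin{equation}\label{bottleneck}
\omega_l(m=0)\le e^{-q\lambda_l/2}.
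\end{equation}

To see that large $\beta$ are ordered, let $m_1,m_2$ be the magnetizations of the two halves and $v=(m_1-m_2)/2$, so that $m^2=(m_1^2+m_2^2)/2-v^2$. Griffiths' inequality gives $q_l\ge q_{l-1}-\omega_l(v^2)$. Moreover $\omega_l$ is proportional to $e^{-\lambda_lv^2}$ times a law under which $m_1$ and $m_2$ are i.i.d. Cut $[-1,1]$ into $\lceil\sqrt{\lambda_l}\rceil$ equal intervals. Two i.i.d.\ variables fall in the same one with probability at least $1/\lceil\sqrt{\lambda_l}\rceil$, so $\omega_l(e^{\lambda_lv^2})\le e\lceil\sqrt{\lambda_l}\rceil$. By Jensen's inequality, $q\ge1-\sum_{l\ge1}\lambda_l^{-1}(1+\log\lceil\sqrt{\lambda_l}\rceil)$, which is positive for large $\beta$.

We shall twice use the following escape estimate. If a Glauber dynamics on $\ell$ neurons, with Gibbs measure $\pi$, starts from a law bounded by $R\pi$, then for every set $E$
\begin{equation}\label{escape}
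\Prob(\text{the dynamics visits $E$ by time $t$})\le R(1+\ell t)\,\pi(E).
\end{equation}
Indeed, the law after each update is still bounded by $R\pi$, and the number of updates is an independent Poisson variable of mean $\ell t$.

\begin{proof}[Proof of Theorem \ref{dh}(i)]
Take a community $B$ of level $l+r$, freeze the neurons outside $B$ at $-1$, and call $\pi^-$ the resulting Gibbs measure in $B$. Let $G$ be the event that all $2^r$ subcommunities of level $l$ have positive magnetization. A flip that leaves $G$ lands in one of the sets $E_{B'}$, on which the subcommunity $B'$ has zero magnetization and the others have positive magnetization.

Fix the configuration in $B\setminus B'$, with all its level-$l$ magnetizations positive. The conditional law in $B'$ is proportional to $e^{\chi m^2+\phi m}\omega_l$, where $\chi\ge0$ and $\phi=\beta2^l\sum_{j\notin B'}J_{B'j}\sigma_j$. The other subcommunities of $B$ contribute positively to $\phi$. Hence (\ref{outside}) gives $\phi\ge-C2^{-(\alpha-1)r}\lambda_l$, and we fix $r$ so that $\phi\ge-q\lambda_l/4$. For large $l$ we have $\omega_l(m>0)\ge1/4$, so (\ref{bottleneck}) yields
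\[
\pi^-(E_{B'})\le4e^{-q\lambda_l/4}\,\pi^-(G).
\]
Let $l$ be the least level with $q\lambda_l\ge8\log t$. Then $|B|\le C(\log t)^{1/(2-\alpha)}\le N$. By (\ref{escape}), the dynamics with frozen exterior, started from $\pi^-(\cdot|G)$, leaves $G$ by time $t$ with probability at most $2^{r+2}(1+|B|t)t^{-2}\le1/10$.

If the true dynamics starts with all neurons of $B$ equal to $+1$, it dominates the frozen one under the monotone coupling, whatever happens outside $B$. So $B$ has positive magnetization at time $t$ with probability at least $9/10$. The symmetric statement holds for $-1$. Now initialize the communities of level $l+r$ with independent uniform signs $\eta_B$. By independence and Fano's inequality, $I(X_0;X_t)\ge\sum_BI(\eta_B;X_t)\ge cN2^{-l-r}$.
\end{proof}

This also proves the lower bound in Theorem \ref{main} for $\rho\ge3/4$.

\medskip

We now turn to arbitrary synapses, for which we have neither monotonicity nor a description of the metastable states. The idea is to attach a short label to each configuration, in such a way that two replicas with equal labels can exchange their states, one neuron at a time, over a low barrier. Two long-lived states with the same label must then be nearly the same, so little more than the label can be remembered. We borrow two tools. One is the fact that entropy production is small at most times \cite{holley,local}. The other is the sweep through complementary configurations used in canonical-path bounds on mixing times \cite{js,bkmp}. Here the sweep is applied to the laws of two replicas that may be far from equilibrium.

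Until Theorem \ref{dh}(ii) is proved, we absorb $\beta$ into $K$ and $h$.

\begin{proposition}\label{swap}
Suppose that $|h_i|+\sum_j|K_{ij}|\le F$ for all $i$. Divide the network into intervals of a length $\ell$ dividing $N$. Suppose that for each such interval $\Lambda$ there are maps $Y$ on $\{\pm1\}^\Lambda$ and $Z$ on $\{\pm1\}^{\Lambda^c}$, with $(Y,Z)$ taking at most $M$ values, such that:

(a) if $Y(x)=Y(x')$ and $\delta=x-x'$, then $\sum_{i,j\in\Lambda,\ i\le\kappa<j}K_{ij}\delta_i\delta_j\le\Gamma$ for every cut $\kappa$;

(b) if $Z(y)=Z(y')$, then $\sum_{i\in\Lambda}\big|\sum_{j\notin\Lambda}K_{ij}(y_j-y'_j)\big|\le\varepsilon$.

\noindent Then, with $C_F$ depending only on $F$,
\[
\cC(t)\le\frac N\ell\,(\log M+\varepsilon+C_F)\qquad\text{for all}\quad t\ge M\ell^4e^{\Gamma+2\varepsilon}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to one interval.} Let $\sigma^i$ denote $\sigma$ with neuron $i$ flipped. For a law $\nu$ put $\psi=\sqrt{\nu/\pi}$ and
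\[
D_i(\nu|\pi)=\sum_\sigma\pi(\sigma)\,[\psi(\sigma^i)-\psi(\sigma)]^2 .
\]
All single-neuron conditional probabilities are at least $c_0=(1+e^{2F})^{-1}$. Hence every flip rate is at least $c_0$, and $\pi\ge c_0^N$. Let $\nu_t^{x_0}$ be the law of $X_t$ given $X_0=x_0$. Its relative entropy with respect to $\pi$ is initially at most $N\log(1/c_0)$. Since $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, it decreases at rate at least $2c_0\sum_iD_i(\nu_t^{x_0}|\pi)$. Thus, for any law of $X_0$, there is $t'\in\,]0,t]$ with
\begin{equation}\label{quiet}
\E\sum_iD_i(\nu_{t'}^{X_0}|\pi)\le C_FN/t .
\end{equation}
Write $X=X_{t'}$ and $W_\Lambda=(X_0,X_{\Lambda^c})$. Data processing, subadditivity of entropy and the chain rule give
\begin{equation}\label{local}
I(X_0;X_t)\le S(X)-S(X|X_0)\le\sum_\Lambda\big[S(X_\Lambda)-S(X_\Lambda|W_\Lambda)\big]=\sum_\Lambda I(X_\Lambda;W_\Lambda).
\end{equation}

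Fix $\Lambda$, number its sites $1,\dots,\ell$, and write $V=X_\Lambda$, $W=W_\Lambda$. For a value $w=(x_0,y)$ of $W$, let $\nu_w$ be the conditional law of $V$, which has full support. Let $\pi_w$ be the Gibbs measure in $\Lambda$ with exterior $y$, and put $\psi_w=\sqrt{\nu_w/\pi_w}$ and $Z(w)=Z(y)$. Set $D(w)=\sum_{i\in\Lambda}D_i(\nu_w|\pi_w)$. Factoring both measures into marginal and conditional laws gives $\E D(W)=\E\sum_{i\in\Lambda}D_i(\nu_{t'}^{X_0}|\pi)$.

\emph{Step 2: exchanging two replicas.} Take $w,w'$ with $Z(w)=Z(w')$, and put $\Pi=\pi_w\otimes\pi_{w'}$ and $\Psi=\psi_w\otimes\psi_{w'}$. Let $T_\kappa$ be the bijection on pairs $(x,x')$ that exchanges their first $\kappa$ coordinates. If $\phi,\phi'$ are the external fields in $\pi_w,\pi_{w'}$ and $\delta=x-x'$, then
\begin{equation}\label{cost}
\log\frac{\Pi(x,x')}{\Pi(T_\kappa(x,x'))}=\sum_{i\le\kappa<j}K_{ij}\delta_i\delta_j+\sum_{i\le\kappa}(\phi_i-\phi'_i)\delta_i .
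\end{equation}
When $Y(x)=Y(x')$ this is at most $\Gamma+2\varepsilon$. For $\kappa=\ell$ it is at most $2\varepsilon$.

The step from $(z,z')=T_{\kappa-1}(x,x')$ to $T_\kappa(x,x')$ either does nothing or flips neuron $\kappa$ in both replicas. We have
\[
[\Psi(z^\kappa,z'^\kappa)-\Psi(z,z')]^2\le2[\psi_w(z^\kappa)-\psi_w(z)]^2\psi_{w'}(z'^\kappa)^2+2\psi_w(z)^2[\psi_{w'}(z'^\kappa)-\psi_{w'}(z')]^2 .
\]
Since $\pi_{w'}(z')\le e^{2F}\pi_{w'}(z'^\kappa)$, the $\Pi$-average of the right side is at most $2e^{2F}[D_\kappa(\nu_w|\pi_w)+D_\kappa(\nu_{w'}|\pi_{w'})]$. Now telescope from $T_0$ to $T_\ell$, apply Cauchy--Schwarz, and change variables by $T_{\kappa-1}$ in the $\kappa$-th term using (\ref{cost}). The result is
\begin{equation}\label{exchange}
\sum_{Y(x)=Y(x')}\Pi(x,x')\,[\Psi(x,x')-\Psi(x',x)]^2\le2\ell\,e^{2F+\Gamma+2\varepsilon}\,[D(w)+D(w')].
\end{equation}

\emph{Step 3: from exchange to information.} Let $U=(Y(V),Z(W))$. Then $I(V;W)\le\log M+I(V;W|U)$. Given $U=u$, the pair $(W,V)$ has law $\Prob(w)\nu_w(x)/\Prob(u)$ on a product set. Let $(W',V')$ be a conditionally independent copy of $(W,V)$ given $U$, and define
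\[
\iota(w,x)=\log\frac{\Prob(w,x|U)}{\Prob(w|U)\,\Prob(x|U)},\qquad \mathcal B=\{\Psi(V',V)<\Psi(V,V')/2\},
\]
where $\Psi$ and $\Pi$ are built from $W$ and $W'$. Then $\E\,\iota(W,V)=I(V;W|U)$ and $\E\,e^{\iota(W,V')}=1$. Moreover
\[
\iota(W,V)+\iota(W',V')-\iota(W,V')-\iota(W',V)=\log\frac{\Pi(V,V')}{\Pi(V',V)}+2\log\frac{\Psi(V,V')}{\Psi(V',V)} .
\]
Outside $\mathcal B$ we therefore have
\[
\iota(W,V)+\iota(W',V')\le e^{\iota(W,V')}+e^{\iota(W',V)}+2\varepsilon+\log4 .
\]
On $\mathcal B$ we use instead $\iota(W,V)\le-\log\Prob(V|U)\le\ell+2^{-\ell}/\Prob(V|U)$, where the last term has mean at most one, and likewise for $(W',V')$. Taking expectations,
\[
I(V;W|U)\le\varepsilon+3+\ell\,\Prob(\mathcal B).
\]

Values $u$ with $\Prob(u)<1/(M\ell)$ have total probability at most $1/\ell$. For the others, $(w,x,w',x')$ has probability at most $M\ell\,\Prob(w)\Prob(w')\Pi(x,x')\Psi(x,x')^2$. On $\mathcal B$ we have $\Psi(x,x')^2\le4[\Psi(x,x')-\Psi(x',x)]^2$. So (\ref{exchange}) gives
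\[
\Prob(\mathcal B)\le\ell^{-1}+16M\ell^2e^{2F+\Gamma+2\varepsilon}\,\E D(W).
\]
Hence $I(V;W)\le\log M+\varepsilon+4+16M\ell^3e^{2F+\Gamma+2\varepsilon}\,\E D(W)$. Summing over $\Lambda$ and using (\ref{quiet}) and (\ref{local}) finishes the proof.
\end{proof}

For power-law synapses, constant labels give $\Gamma,\varepsilon\le C\ell^{2-\alpha}$, the energy across the boundary of an interval. This yields the area law $\cC(t)\le CN(\log t)^{-(\alpha-1)/(2-\alpha)}$. By Theorem \ref{main}, the area law is not attained for any $\rho$.

Better labels come from a covering lemma. Its proof is Talagrand's argument for the dual Sudakov inequality \cite{lt}, combined with Royen's Gaussian correlation inequality \cite{royen}. The latter states that $\Prob(g\in Q_1\cap Q_2)\ge\Prob(g\in Q_1)\Prob(g\in Q_2)$ for a centered Gaussian vector $g$ and closed convex sets $Q_1,Q_2$ symmetric about the origin.

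\begin{lemma}\label{cover}
Let $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(r)}$ be seminorms on $\mathbb R^d$, and let $g$ have independent centered Gaussian coordinates with variances $\varsigma_j>0$. Then $\{\pm1\}^d$ can be partitioned into at most $2^r\exp(\frac12\sum_j\varsigma_j^{-1})$ cells such that any $x,x'$ in the same cell satisfy $\|x-x'\|_{(a)}\le8\,\E\|g\|_{(a)}$ for all $a$.
\end{lemma}

\begin{proof}
Let $Q$ be the set of $y$ with $\|y\|_{(a)}\le2\E\|g\|_{(a)}$ for all $a$. By Markov's and Royen's inequalities, $\Prob(g\in Q)\ge2^{-r}$. For $x\in\{\pm1\}^d$, the symmetry of $Q$ gives
\[
\Prob(g\in x+Q)=e^{-\frac12\sum_j\varsigma_j^{-1}}\,\E\Big[\mathbf 1_Q(g)\cosh\sum_j\frac{x_jg_j}{\varsigma_j}\Big]\ge2^{-r}e^{-\frac12\sum_j\varsigma_j^{-1}} .
\]
So a maximal family of points $x$ with disjoint translates $x+Q$ has at most the stated size. By maximality, the corresponding sets $x+2Q$ cover the cube.
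\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
By (\ref{J}), admissible networks satisfy the weaker hypothesis with $A=2$, so we assume only that hypothesis. Then $F\le C$. Let $s$ and $n$ be powers of two, and put $\ell=ns$. The pairs that straddle a given cut and have an endpoint within distance $s$ of it contribute to the sum in (a) at most
\begin{equation}\label{near}
C\sum_{u=1}^s\sum_{v\ge u}v^{-\alpha}\le Cs^{2-\alpha}.
\end{equation}

To define $Y$, number the sites of $\Lambda$ as $1,\dots,\ell$. Apply Lemma \ref{cover} with all variances equal to $s$ and with the $n$ seminorms
\[
\|\delta\|_{(a)}=\sum_{as<j\le\ell}\Big|\sum_{1\le i\le(a-1)s}K_{ij}\delta_i\Big|,\qquad a=1,\dots,n .
\]
There are at most $2^ne^{n/2}$ cells, and
\[
\E\|g\|_{(a)}\le C\sum_{v=s+1}^{\ell}\Big(s\sum_{u\ge v}u^{-2\alpha}\Big)^{1/2}\le Cs^{2-\alpha}\sum_{b=1}^nb^{1/2-\alpha}.
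\]
For a cut with $(a-1)s\le\kappa<as$, the pairs with $i\le(a-1)s$ and $j>as$ contribute at most $2\|\delta\|_{(a)}$. All other pairs are covered by (\ref{near}). Thus (a) holds with
\begin{equation}\label{Gamma}
\Gamma=Cs^{2-\alpha}\sum_{b=1}^nb^{1/2-\alpha}.
\end{equation}
This series converges as $n\to\infty$ exactly when $\rho>3/4$, which is the origin of the two regimes.

To define $Z$, let $u_i$ be the distance from $i\in\Lambda$ to $\mathbb Z\setminus\Lambda$, and let $v_j$ be the distance from $j\notin\Lambda$ to $\Lambda$. Put $a_i=u_i^{-\alpha/2}$ and $b_j=\min\{v_j^{-\alpha/2},\ell^{\alpha/2}v_j^{-\alpha}\}$. Since $|i-j|\ge\max\{u_i,v_j\}$ and $u_i\le\ell$, we have $|K_{ij}|\le Ca_ib_j$. The sums $\bar a=\sum_ia_i$ and $\bar b=\sum_jb_j$ are both at most $C\ell^{1-\alpha/2}$. Apply Lemma \ref{cover} with variances $\varsigma_j=\bar b/(nb_j)$ and the single seminorm that appears in (b). There are at most $2e^{n/2}$ cells, and (b) holds with
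\[
\varepsilon\le C\bar a\Big(\sum_jb_j^2\varsigma_j\Big)^{1/2}=\frac{C\bar a\bar b}{\sqrt n}\le Cs^{2-\alpha}n^{3/2-\alpha}.
\]

Let $n$ be the least power of two with $n^{\alpha-1/2}\ge s^{2-\alpha}$. Then $\log M+\varepsilon\le Cn$. (The same balance between description length and field error governs the accuracy of mean-field approximations \cite{jkr}.) Proposition \ref{swap} now gives
\[
\cC(t)\le CN/s\qquad\text{whenever}\qquad \log t\ge C(n+\Gamma+\log\ell)\quad\text{and}\quad\ell\le N .
\]
Since $1/\gamma=(2-\alpha)/\min\{1,\alpha-1/2\}$, we have $n\le2s^{1/\gamma}$. By (\ref{Gamma}), $\Gamma\le Cn$ for $\alpha<3/2$ and $\Gamma\le Cs^{2-\alpha}$ for $\alpha>3/2$. In both cases $\Gamma\le Cs^{1/\gamma}$, so we may take $s$ of order $(\log t)^\gamma$. For $\alpha=3/2$ we have $\Gamma\le C\sqrt s\log(2s)$, and we take $s$ of order $(\log t/\log\log t)^2$. Finally $\ell\le C(\log t)^{1+\gamma}\le N$ by (\ref{window}), because $1+\gamma<2/(2-\alpha)$.
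\end{proof}

In the HHM a community acts on the rest of the network only through its $p$ Mattis overlaps. These provide cheaper labels.

\begin{proof}[Proof of Theorem \ref{dh}(ii)]
Let $s$ be a power of two, let $n$ be the least power of two with $n\ge1+\log s$, and put $\ell=ns$. Each $\Lambda$ is then a community.

Let $Z(y)$ record the $p$ integers $\lfloor\ell\sum_{j\notin\Lambda}J_{\Lambda j}\xi_j^\mu y_j\rfloor$. It takes at most $(C\ell)^p$ values, and (b) holds with $\varepsilon=\beta p$. Let $Y(x)$ record $\lfloor s^{-1}\sum_{i\in B}\xi_i^\mu x_i\rfloor$ for every $\mu$ and every community $B\subset\Lambda$ with $|B|\ge s$. Then
\[
\log M\le p\log(C\ell)+p\sum_{j\ge0}n2^{-j}\log(2^{j+1}+1)\le Cn .
\]
The sites of $\Lambda$ to the left of a cut form communities of distinct sizes, each at least $s$, together with fewer than $s$ sites next to the cut. If $Y(x)=Y(x')$, then by (\ref{outside}) such a community $B$ contributes at most $2\beta ps\sum_{j\notin B}J_{Bj}\le Cs|B|^{1-\alpha}$ to the sum in (a). Summing the geometric series and adding (\ref{near}) gives $\Gamma\le Cs^{2-\alpha}$.

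Proposition \ref{swap} yields $\cC(t)\le CN/s$ once $\log t\ge Cs^{2-\alpha}$ and $\ell\le N$. Take $s$ of order $(\log t)^{1/(2-\alpha)}$. Then $\ell\le N$ follows from (\ref{window}).
\end{proof}

\medskip

It remains to reach the upper bound when $\rho<3/4$. From now on $\beta$ is explicit again. Two communities of size $s$ inside a module of size $ns$ can interact with total strength $s^{2-\alpha}n^{-\alpha}$. For the choice of $n$ in the proof of Theorem \ref{main}, this is of order $n^{-1/2}$, the scale of a mean-field spin glass. We therefore seek couplings of this size under which $n$ communities have $e^{cn}$ states separated by barriers of order $n$. We use a Hebbian kernel with reversed sign, whose glassy phase was studied by Nokura \cite{nokura}. Its patterns must satisfy a restricted isometry bound, as in compressed sensing \cite{ct}. They must also have all mutual overlaps of the typical size, which independent patterns would miss by a factor $\sqrt{\log n}$.

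\begin{lemma}\label{patterns}
For every sufficiently small $\theta\in\{2^{-j}:j\ge1\}$ there is $L$ with the following property. For all large powers of two $n$, with $p=\theta n$ and $r=\theta^2n$, there is a real $p\times n$ matrix $\Xi$ with columns $\xi_1,\dots,\xi_n$ such that:

(i) $|\xi_a|^2\le2p$ for all $a$, and $|\xi_a\cdot\xi_b|\le L\sqrt p$ for $a\ne b$;

(ii) the operator norm of $\Xi$ is at most $8\sqrt n$;

(iii) $|\Xi v|^2\ge rp/4$ for every $v\in\{0,\pm1\}^n$ with exactly $r$ nonzero entries.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector in $\mathbb R^p$, and choose $L$ with $\Prob(|g_1|\le L/\sqrt2)\ge e^{-\theta/20}$. Draw the columns in order, giving $\xi_a$ the law of $g$ conditioned on the symmetric convex set
\[
Q_a=\{x:\ |x|^2\le2p,\ \ |x\cdot\xi_b|\le L\sqrt p\ \text{ for all }b<a\}.
\]
Then (i) holds. By Royen's inequality, $\Prob(g\in Q_a)\ge e^{-p/20}/2$. Since $\Prob(|g|^2\le p/2)\le e^{-p/16}$, with probability tending to one we have $|\xi_a|^2\ge p/2$ for all $a$.

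Anderson's inequality \cite{anderson} states that translating a symmetric convex set does not increase its Gaussian measure. Hence, for every $y\in\mathbb R^p$,
\begin{equation}\label{subg}
\E[e^{y\cdot\xi_a}\,|\,\xi_1,\dots,\xi_{a-1}]=e^{|y|^2/2}\,\frac{\Prob(g\in Q_a-y)}{\Prob(g\in Q_a)}\le e^{|y|^2/2}.
\end{equation}
In particular $\Prob(y\cdot\Xi v>4\sqrt n)\le e^{-8n}$ for unit vectors $y,v$. A union bound over $1/4$-nets of the two spheres, each of size at most $9^n$, shows that (ii) holds with probability tending to one.

Fix $v$ as in (iii) and put $R_a=\sum_{b\le a}v_b\xi_b$. By (\ref{subg}), $\E e^{y\cdot R_a}\le e^{r|y|^2/2}$. Averaging over an independent $y=g/\sqrt{2r}$ gives $\E e^{|R_a|^2/(4r)}\le2^{p/2}$. So all $|R_a|^2$ are at most $4rp$, except with probability $ne^{-p/2}$. Next,
\[
|\Xi v|^2=\sum_av_a^2|\xi_a|^2+2\Sigma,\qquad\Sigma=\sum_av_a\,\xi_a\cdot R_{a-1}.
\]
By (\ref{subg}), $\E\exp(-\chi\Sigma-\frac{\chi^2}2\sum_av_a^2|R_{a-1}|^2)\le1$ for all $\chi$. Taking $\chi=1/(32r)$ gives
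\[
\Prob(\Sigma\le-rp/8)\le e^{-p/512}+ne^{-p/2}.
\]
There are at most $(2e/\theta^2)^{\theta^2n}$ vectors $v$, which is less than $e^{p/1024}$ for small $\theta$. So, with probability tending to one, $|\Xi v|^2\ge rp/2-rp/4$ for all of them.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main} for $\rho<3/4$]
Let $S_2$ be the binary entropy function. Fix $\theta$ as in Lemma \ref{patterns}, so small that
\begin{equation}\label{theta}
\tfrac\theta2\log(1+200\,\theta^{-2})+S_2(\theta^2)\le1/10 .
\end{equation}
Put $P=\Xi/\sqrt p$ and $\tau=\sqrt\theta/10$. Let $s=2^l$ be the least power of two with $s^{2-\alpha}\ge C_1n^{\alpha-1/2}$, where $C_1\ge1$ is fixed below. Then $s$ is of order $n^\gamma$. We build a network on a module of $\ell=ns$ neurons, made of $n$ communities of size $s$.

\emph{Step 1: communities as binary units.} For $0\le\lambda\le\lambda_l$, the measure $\omega^\lambda\propto e^{\lambda m^2}\tilde\omega_l$ is the Gibbs measure of couplings $K^0_{ij}\in[0,J_{ij}]$ on a community of size $s$. The derivative of $\omega^\lambda(m^2)$ in $\lambda$ is the variance of $m^2$. So $\omega^\lambda(m^2)$ lies in $[q/2,1]$, and for some $\lambda\in[0,\lambda_l]$ this variance is at most $1/\lambda_l$. Fix that $\lambda$, and put $\bar m^2=\omega^\lambda(m^2)$ and $u=m/\bar m$. Let $\eta$ be the sign of $m$, or the first spin of the community if $m=0$. Under $\omega^\lambda$ the sign $\eta$ is uniform, and
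\begin{equation}\label{unit}
\E u=0,\qquad\E u^2=1,\qquad|u|,\ |u-\eta|\le\sqrt{2/q},\qquad\E(u-\eta)^2\le\E(u^2-1)^2\le\frac4{q^2\lambda_l}.
\end{equation}

\emph{Step 2: the network.} Draw the configuration $\sigma$ of the module from $(\omega^\lambda)^{\otimes n}$. From now on $u,\eta\in\mathbb R^n$ denote the vectors of these variables over the $n$ communities. Let
\[
z=Pu+\tau g,
\]
with $g$ an independent standard Gaussian vector in $\mathbb R^p$. Given $z$, the law of $\sigma$ is proportional to $e^{-|z-Pu|^2/(2\tau^2)}(\omega^\lambda)^{\otimes n}$. This is the Gibbs measure $\pi_z$ of the network
\begin{equation}\label{antihebb}
K_{ij}=K^0_{ij}\,\mathbf 1_{a=b}-\frac1{\beta\tau^2\bar m^2s^2p}\sum_{\mu=1}^p\xi_a^\mu\xi_b^\mu,\qquad
h_i=\frac{\xi_a\cdot z}{\beta\tau^2\bar m\,s\sqrt p},
\end{equation}
where $a$ and $b$ are the communities of $i$ and $j$.

We check that it is admissible for large $n$, provided $|z|\le C\sqrt n$. For $a\ne b$, Lemma \ref{patterns}(i) gives $|K_{ij}|\le C_1s^{-2}n^{-1/2}$, with a constant $C_1\ge1$ depending only on $\beta,q,\theta$. This fixes $C_1$, and the choice of $s$ gives $|K_{ij}|\le(ns)^{-\alpha}\le J_{ij}$. For $a=b$ we subtract from $K^0_{ij}\in[0,J_{ij}]$ a nonnegative number that is at most $Cs^{-2}\le s^{-\alpha}\le J_{ij}$. Finally $|h_i|\le C\sqrt n/s\le1$, because $\gamma>1/2$.

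\emph{Step 3: confinement.} Let $G_z$ be the set of configurations with
\[
|z-Pu|\le2\tau\sqrt p,\qquad|u-\eta|\le\theta^{3/2}\sqrt n/32 .
\]
A chi-square tail bound, together with Hoeffding's inequality and (\ref{unit}), gives $\E\,\pi_z(G_z^c)\le2e^{-c_1n}$ for large $n$, with $c_1=c_1(\theta,q)>0$. For two configurations in $G_z$, Lemma \ref{patterns}(ii) gives
\[
|P(\eta-\eta')|\le4\tau\sqrt p+2\cdot\frac8{\sqrt\theta}\cdot\frac{\theta^{3/2}\sqrt n}{32}=\frac9{10}\,\theta\sqrt n .
\]
If $\eta$ and $\eta'$ differed in exactly $r$ places, Lemma \ref{patterns}(iii) would give $|P(\eta-\eta')|\ge\sqrt r=\theta\sqrt n$. So Hamming distance $r$ does not occur within $G_z$. A single flip changes at most one entry of $\eta$. Hence a trajectory that stays in $G_z$ keeps $\eta$ at Hamming distance less than $r$ from its initial value.

Given $z$, run the dynamics of (\ref{antihebb}) from $X_0=\sigma$, which has law $\pi_z$, and write $\eta_t=\eta(X_t)$. Let $n$ be the least power of two with $c_1n\ge2\log t$. Then $\ell\le C(\log t)^{1+\gamma}\le N$. By (\ref{escape}), averaged over $z$, the probability that $\eta_0$ and $\eta_t$ differ in $r$ or more places is at most $2(1+\ell t)t^{-2}$, which tends to zero as $t\to\infty$.

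\emph{Step 4: counting the information.} By Step 3 and the bound $e^{nS_2(\theta^2)}$ on the volume of a Hamming ball of radius $r$, we have $S(\eta_0|\eta_t)\le nS_2(\theta^2)+o(n)$. By (\ref{unit}) and Lemma \ref{patterns}(i), $\E|Pu|^2\le2n$. The capacity bound for the Gaussian channel therefore gives
\[
I(\eta_0;z)\le I(\sigma;z)\le\frac p2\log\Big(1+\frac{2n}{p\tau^2}\Big)=\frac{\theta n}2\log(1+200\,\theta^{-2}).
\]
Since $\eta_0$ is uniform on $\{\pm1\}^n$, (\ref{theta}) implies that for large $t$
\[
I(\eta_0;\eta_t|z)\ge n\log2-I(\eta_0;z)-S(\eta_0|\eta_t)\ge n/2 .
\]
For each value of $z$ this information is at most $n\log2$. Also $|z|\le|Pu|+\tau|g|\le C\sqrt n$ with probability tending to one. So there is a value of $z$ for which the network (\ref{antihebb}) is admissible and $I(X_0;X_t)\ge n/4$.

Fill the system with $N/\ell$ uncoupled copies of this module, initialized independently. Then
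\[
\cC^*(t)\ge\frac N\ell\cdot\frac n4=\frac N{4s}\ge\frac{cN}{(\log t)^\gamma}.\qedhere
\]
\end{proof}

\medskip

In conclusion, in the ordered phase and in the window (\ref{window}), the decay rate $\rho$ alone fixes the exponent in the trade-off between the amount and the lifetime of memory, over all admissible synapses. For $\rho>3/4$, the mixed states of \cite{source} already hold as much as any admissible network can, up to a constant factor. For $\rho<3/4$, autonomy has a cost. A bit that must last a time $t$ takes of order $(\log t)^{1/(2-2\rho)}$ neurons in the DHM, but only of order $(\log t)^{(4\rho-1)/(4-4\rho)}$ when about $\log t$ communities protect one another through weak frustrated links.

These results have limits. At $\rho=3/4$ we determine the exponent but leave a gap of $(\log\log t)^2$. The network (\ref{antihebb}) is designed for given $t$ and $\beta$, and it stores the words of its own code rather than a prescribed list of patterns. We do not know whether, for $\rho<3/4$, purely excitatory synapses can improve on the exponent of the DHM. Finally, the upper bound relies on detailed balance and does not cover asymmetric synapses.

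\end{document}
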